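# Hardness and universality in the model-oriented poset of causal MPDAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-oriented distance of Taeb, Guo and Henckel orders graphs by the models they represent and counts steps between neighbors in the resulting poset. For causal maximally oriented partially directed acyclic graphs (MPDAGs), they asked for an explicit graphical characterization of the neighbors. We show that, in the poset of all MPDAGs over a vertex set, deciding whether two graphs are neighbors is DP-hard, and hence both NP-hard and coNP-hard. Unless NP = coNP, neither being neighbors nor failing to be neighbors can be characterized by short, efficiently checkable certificates. We also prove three unconditional results. Every finite lattice is an interval of some MPDAG poset. An MPDAG over $n$ vertices can have $2^{\Theta(n^2)}$ neighbors. A single step can add all but $O(n^{3/2})$ of the $\binom n2$ possible edges, so the pseudo-rank surrogate for the distance is off by a factor $\Theta(n^2)$ in the worst case. The examples are dense, and they all rest on an exact description of certain intervals below a complete MPDAG.

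## 1. Introduction

Observational data typically determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Background knowledge can orient further edges, and the remaining candidates are then summarized by an MPDAG (Meek, 1995). To evaluate such a summary, or to study the sensitivity of a conclusion to it, one needs a distance between MPDAGs.

Taeb, Guo and Henckel (2025) proposed a general construction. Graphs are ordered by model inclusion, two comparable graphs are *neighbors* when no graph lies strictly between them, and the *model-oriented distance* is the length of a shortest path through neighbors. Their A\* algorithm computes this distance given a routine that lists the neighbors of a graph. For completed partially directed acyclic graphs (CPDAGs), the Insert and Delete operators of Chickering (2002) supply the routine. Characterizing the neighbors of an MPDAG is the first open problem in their discussion. We show that no analogue of these operators exists unless NP = coNP.

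### 1.1. Related work

Taeb, Guo and Henckel (2025, §4.5) showed that the MPDAG poset is in general not graded, not semimodular and not a semi-lattice. They exhibited neighbors that differ by $n-1$ edges, all directed out of one vertex. They also introduced a surrogate distance that changes one edge at a time, and proved it exact for the class of polytrees. Ahn et al. (2026) studied the MPDAGs within a single Markov equivalence class, where neighbors differ in one orientation and the distance has a closed form. Kang et al. (2026) sharpened the distance bounds for CPDAGs and used balls and intervals of that poset as confidence regions.

In the full MPDAG poset, a step can look quite different.

**Example 1.** Take eight vertices $i^-,i^+$ with $i\in\mathbb Z_4$. Let $\mathcal G_t$ be the complete graph with directed edges $i^-\to(i+1)^+$ and $i^-\to(i+2)^+$, its other twenty edges being undirected. Obtain $\mathcal G_s$ by deleting the sixteen edges between odd and even indices. Then $\mathcal G_s$ and $\mathcal G_t$ are neighbors, as we show in Section 3.2.

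The closest technical precedent comes from multi-agent planning. There, partially ordered tasks are divided among agents, and each agent orders its own tasks linearly. Deciding whether all such choices are jointly acyclic is coNP-complete (Valk, 2005; see also ter Mors, Valk and Witteveen, 2005). This is our Condition 1, so the hardness of *comparing* MPDAGs in Proposition 2 is essentially a translation of that result. To decide whether two MPDAGs are *neighbors*, one must also control every MPDAG between them, whatever its skeleton. That is the main task of this paper.

Our constructions use the standard examples of poset dimension theory (Dushnik and Miller, 1941) and the forbidden-pairs encoding of satisfiability (Gabow, Maheshwari and Osterweil, 1976). Making an instance critical without changing its answer follows the spirit of Papadimitriou and Wolfe (1988).

### 1.2. Main contributions and organization of the paper

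All results concern the poset of all MPDAGs over a finite vertex set. Table 1 compares it with two better-behaved posets.

1. Under explicit conditions, we determine every MPDAG between a disjoint union of complete graphs and a complete graph (Theorem 1).
2. Every finite lattice occurs as an interval, over polynomially many vertices (Theorem 2).
3. The largest neighborhood has size $2^{\Theta(n^2)}$ (Theorem 3). The surrogate distance exceeds the model-oriented distance by a factor $\Theta(n^2)$ in the worst case (Theorem 4).
4. Recognizing neighbors is DP-hard and lies in $\Pi_2^p$. It is DP-complete for the block pairs of Section 3 (Theorem 5).

**Table 1.** Three model-oriented posets over $n$ vertices. The first two columns follow from Chickering (2002), Taeb, Guo and Henckel (2025), and Ahn et al. (2026).

| | CPDAGs | MPDAGs in one equivalence class | All MPDAGs |
|---|---|---|---|
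| Testing model inclusion | polynomial | polynomial | coNP-complete |
| Recognizing neighbors | polynomial | polynomial | DP-hard |
| Largest neighborhood | at most $n^22^n$ | at most $n^2$ | $2^{\Theta(n^2)}$ |
| Most edges added in one step | $1$ | $0$ | $\binom n2-O(n^{3/2})$ |

Section 2 gives background and Section 3 develops the interval description. Sections 4 and 5 derive its structural and computational consequences, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Graphs have a finite vertex set $\mathrm V$ of size $n$. Paths have distinct vertices, and a pair of opposite edges counts as a directed cycle. We identify a strict partial order $Q$ on $\mathrm V$, written $<$, with the DAG containing $u\to v$ whenever $u<v$. In particular, a linear order is a complete DAG.

### 2.2. MPDAGs and related concepts

Fix a Markov equivalence class and some edge orientations satisfied by at least one of its DAGs. The corresponding MPDAG $\mathcal G$ represents the set $[\mathcal G]$ of DAGs in the class that satisfy these orientations. It has their common skeleton, and an edge is directed exactly when they all agree on it. A *bucket* is the vertex set of a connected component of the undirected part of $\mathcal G$.

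We use three standard facts (Meek, 1995; Andersson, Madigan and Perlman, 1997).

- **(F1)** The set $[\mathcal G]$ consists of the DAGs obtained by orienting the undirected edges of $\mathcal G$ without creating a new v-structure.
- **(F2)** If $x\to y$ and $x$ is outside the bucket of $y$, then $x$ points to every vertex of that bucket.
- **(F3)** No DAG in $[\mathcal G]$ has a v-structure inside a bucket.

For (F2), Meek's first rule shows that $x\to y-z$ makes $x$ and $z$ adjacent. Their edge is directed because they are in different buckets, and $z\to x$ would compel $z\to y$. For (F3), a bucket lies in a chain component of the CPDAG. Such a component contains no directed edge of the CPDAG, and hence no v-structure.

### 2.3. The model-oriented poset and distance

Taeb, Guo and Henckel (2025, §4.5) showed that inclusion of causal models is given by
$$
\mathcal G\preceq\mathcal G'\iff\text{every DAG in }[\mathcal G]\text{ is a subgraph of some DAG in }[\mathcal G'].\tag{1}
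$$
Thus moving upward preserves adjacencies and undirected edges, and never reverses a directed edge.

Write $\mathcal L_n$ for this poset over $n$ vertices. The *interval* between $\mathcal G_s\preceq\mathcal G_t$ consists of all $\mathcal G$ with $\mathcal G_s\preceq\mathcal G\preceq\mathcal G_t$. If it has exactly two elements, then $\mathcal G_t$ *covers* $\mathcal G_s$, written $\mathcal G_s\lessdot\mathcal G_t$, and the two graphs are neighbors. Adding the same isolated vertices to both endpoints does not change an interval.

The distance $d_{\mathcal L}$ is the shortest-path distance through neighbors. The *pseudo-rank* of an MPDAG counts directed edges once and undirected edges twice. The surrogate $d_{\mathcal L,\mathrm{pseudo}}\ge d_{\mathcal L}$ allows only steps that change the pseudo-rank by one.

### 2.4. Complexity classes

A language is in DP if it is the intersection of a language in NP and a language in coNP. Deciding whether a CNF formula $\varphi$ is satisfiable while another CNF formula $\psi$ is unsatisfiable is DP-complete (Papadimitriou and Yannakakis, 1984). All our reductions are polynomial-time many-one reductions.

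## 3. Intervals below a complete MPDAG

### 3.1. Block pairs

Let $Q$ be a strict partial order on $\mathrm V$, and let $\pi$ be a partition of $\mathrm V$. The graph $\mathcal K(Q,\pi)$ joins two vertices exactly when they lie in the same part. The edge is $u\to v$ if $u<v$, and it is undirected if $u,v$ are incomparable.

This graph is an MPDAG. Its DAGs, which we call *$\pi$-orderings*, are obtained by choosing a linear extension of $Q$ separately on each part. We write $\mathcal K(Q)$ for the complete graph $\mathcal K(Q,\{\mathrm V\})$.

**Definition 1 (Block pair).** We call $(Q,\pi)$ a *block pair*, and the parts of $\pi$ its *blocks*, if there are at least two parts and the following hold.

- **(B1)** Each block is a bucket of $\mathcal K(Q,\pi)$.
- **(B2)** No vertex is below every vertex of a block in $Q$.

**Condition 1 (Acyclicity).** For every $\pi$-ordering $\mathcal D$, the union $\mathcal D\cup Q$ is acyclic.

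By (1), this is equivalent to $\mathcal K(Q,\pi)\preceq\mathcal K(Q)$. We say that $\mathcal D$ *forces $u$ before $v$* if $\mathcal D\cup Q$ has a directed path from $u$ to $v$.

**Condition 2 (Tightness).** For every ordered pair $(u,v)$ of distinct incomparable vertices, some $\pi$-ordering forces $u$ before $v$.

**Definition 2 (Closed set).** Let $\mathrm U$ be a nonempty union of blocks. An *excursion* from $\mathrm U$ is a directed path in $\mathcal D\cup Q$, for some $\pi$-ordering $\mathcal D$, whose endpoints are in $\mathrm U$ and whose interior is nonempty and disjoint from $\mathrm U$. The set $\mathrm U$ is *closed* if $u<v$ whenever an excursion leads from $u$ to $v$.

**Theorem 1 (Interval structure).** *Let $(Q,\pi)$ be a block pair satisfying Conditions 1 and 2. The interval between $\mathcal K(Q,\pi)$ and $\mathcal K(Q)$ consists exactly of the graphs $\mathcal K(Q,\sigma)$, where $\sigma$ partitions $\mathrm V$ into closed sets. In this interval, $\mathcal K(Q,\sigma)\preceq\mathcal K(Q,\sigma')$ if and only if $\sigma$ refines $\sigma'$.*

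In particular, an intermediate MPDAG that contains one edge between two blocks contains all edges between them.

**Corollary 1 (Covering for block pairs).** *For a block pair, $\mathcal K(Q,\pi)\lessdot\mathcal K(Q)$ if and only if Conditions 1 and 2 hold and the only closed sets are the blocks and $\mathrm V$.*

### 3.2. Block pairs from colored digraphs

A *colored digraph* $\Gamma$ is a finite digraph with a coloring $c$ of its nodes, using at least two colors, such that every arc joins different colors. We reserve the words *node* and *arc* for these auxiliary digraphs. A directed path or cycle is *rainbow* if its nodes have distinct colors.

For each node $p$, create a *lower* vertex $p^-$ and an *upper* vertex $p^+$. Define a partial order $Q$ whose only relations are
$$
p^-<q^+\quad\text{if }p\to q\text{ is an arc, or if }p\ne q\text{ and }c(p)=c(q).
$$
Let $\pi$ group the vertices by color. Upper vertices are mutually incomparable, and $p^-$ is incomparable with $p^+$, so (B1) holds. Every block contains a minimal vertex of $Q$, so (B2) holds. Put
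$$
\mathcal G_s(\Gamma):=\mathcal K(Q,\pi),\qquad \mathcal G_t(\Gamma):=\mathcal K(Q).
$$

**Definition 3 (Rainbow-free, saturated, linked, convex).** A colored digraph is

- *rainbow-free* if it has no rainbow cycle;
- *saturated* if, for all differently colored nodes $p,q$ with no arc $q\to p$, it has a rainbow path from $p$ to $q$;
- *linked* if, for every node $p$ and every other color that occurs, it has a rainbow path from $p$ to a node of that color, and one from a node of that color to $p$.

A nonempty set $\mathrm A$ of colors is *convex* if the following holds: whenever a rainbow path from $p$ to $q$ has its endpoint colors in $\mathrm A$ and a nonempty interior colored entirely outside $\mathrm A$, the arc $p\to q$ is present. Singletons are always convex.

**Proposition 1 (From digraphs to MPDAGs).** *Let $\Gamma$ be a colored digraph.*

1. *We have $\mathcal G_s(\Gamma)\preceq\mathcal G_t(\Gamma)$ if and only if $\Gamma$ is rainbow-free.*
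2. *If $\mathcal G_s(\Gamma)\lessdot\mathcal G_t(\Gamma)$, then $\Gamma$ is saturated.*
3. *If $\Gamma$ is rainbow-free, saturated and linked, then the interval between the two graphs is isomorphic to the refinement order on partitions of the colors into convex sets.*

Example 1 is the case of a directed four-cycle with alternating colors. Two colors have only two partitions, so part 3 gives a covering pair.

Two constructions let us prescribe the convex sets. The *ordered sum* $\Gamma_1\oplus\cdots\oplus\Gamma_m$ takes node-disjoint copies of the summands, which may share colors. For $i<j$, it adds every arc from $\Gamma_i$ to $\Gamma_j$ that joins different colors.

**Lemma 1 (Ordered sums).** *An ordered sum is rainbow-free if and only if every summand is. The same holds for being saturated, and for the convexity of a given set of colors. The sum is linked if its first and last summands are linked and each uses all the colors.*

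Next, let $z$ be a color and let $\mathrm X,\mathrm Y$ be nonempty sets of other colors. The *square* $Z(z;\mathrm X,\mathrm Y)$ has two nodes $r,r'$ of color $z$, a node $x_i$ of color $i$ for each $i\in\mathrm X$, and a node $y_j$ of color $j$ for each $j\in\mathrm Y$. Its arcs are
$$
r\to x_i\to r'\to y_j\to r\qquad(i\in\mathrm X,\ j\in\mathrm Y),
$$
together with an arbitrary linear order on the $x_i$ and another on the $y_j$.

**Lemma 2 (Squares).** *Every square is rainbow-free and saturated, and it is linked if $\mathrm X=\mathrm Y$. A set $\mathrm A$ fails to be convex exactly when it omits $z$ and contains distinct colors $i\in\mathrm X$ and $j\in\mathrm Y$.*

## 4. Structural properties of the MPDAG poset

### 4.1. Intervals

**Theorem 2 (Universality).** *Every finite lattice $L$ is isomorphic to an interval of $\mathcal L_n$ for every $n\ge 8|L|^3$.*

Consequently, a property of posets that is inherited by intervals can hold for all MPDAG posets only if it holds for all finite lattices. The failure of gradedness and of semimodularity, for large $n$, are special cases.

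### 4.2. Neighborhoods and the pseudo-rank distance

**Theorem 3 (Large neighborhoods).** *For $n\ge24$, some MPDAG over $n$ vertices is covered by at least $2^{\lfloor n/4\rfloor^2-1}$ MPDAGs.*

The entire poset has at most $4^{\binom n2}$ elements. Up to the constant in the exponent, one call to the neighbor routine of the A\* algorithm can therefore cost as much as listing all MPDAGs.

**Theorem 4 (Long steps).** *As $n\to\infty$, there are MPDAGs $\mathcal G_s\lessdot\mathcal G_t$ over $n$ vertices such that $\mathcal G_s$ has $O(n^{3/2})$ edges and $\mathcal G_t$ has $\binom n2-O(n^{3/2})$ undirected edges. Moreover,*
$$
n^2-O(n^{3/2})\ \le\ \max_{\mathcal G\ne\mathcal G'\in\mathcal L_n}\frac{d_{\mathcal L,\mathrm{pseudo}}(\mathcal G,\mathcal G')}{d_{\mathcal L}(\mathcal G,\mathcal G')}\ \le\ 2n(n-1).
$$

The pseudo-rank ranges from $0$ to $n(n-1)$, so a single step can cross almost its whole range.

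## 5. The complexity of recognizing neighbors

**Proposition 2 (Complexity of comparability).** *Deciding whether two given MPDAGs satisfy $\mathcal G_s\preceq\mathcal G_t$ is coNP-complete.*

To pass from comparability to covering, we need hard instances that are saturated. Adding arcs greedily would require testing for rainbow cycles, which is itself hard. We instead add a few nodes that supply the missing rainbow paths and create no rainbow cycle.

**Lemma 3 (Saturated encoding).** *From a CNF formula $\varphi$ one can construct in polynomial time a colored digraph $\Gamma_\varphi$ and an arc $e$ with the following properties.*

1. *The digraph $\Gamma_\varphi$ is saturated. It is rainbow-free if and only if $\varphi$ is unsatisfiable.*
2. *The digraph $\Gamma_\varphi-e$ is rainbow-free. It is saturated if and only if $\varphi$ is satisfiable.*

**Theorem 5 (Complexity of covering).** *Consider the problem of deciding whether $\mathcal G_s\lessdot\mathcal G_t$ for two given MPDAGs.*

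1. *It is DP-hard and belongs to $\Pi_2^p$.*
2. *It is DP-complete for inputs $(\mathcal K(Q,\pi),\mathcal K(Q))$ with $(Q,\pi)$ a block pair.*
3. *It remains NP-hard under the promise that $\mathcal G_s\preceq\mathcal G_t$.*

*The same statements hold for deciding whether $d_{\mathcal L}(\mathcal G_s,\mathcal G_t)=1$.*

**Corollary 2 (No checkable characterization).** *Unless NP = coNP, neither the covering pairs of MPDAGs nor the non-covering pairs have polynomial-size certificates that can be verified in polynomial time.*

Under this assumption, the covers cannot be generated by operators that have short descriptions and can be validated and applied efficiently. This holds even if exponentially many operators are allowed, as they are for CPDAGs. Nor can the covers be described by the absence of efficiently checkable obstructions.

## 6. Discussion

A rank function, a small set of moves and a good single-edge approximation would each make the MPDAG distance easier to use. The first was known not to exist. Theorems 3 and 4 rule out the other two in the worst case, and Theorem 5 shows that even verifying one proposed step is hard. For computation, these results support restricting the graph class, or adopting $d_{\mathcal L,\mathrm{pseudo}}$ as a metric in its own right.

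Several questions remain. First, we have not closed the gap between DP and $\Pi_2^p$ for arbitrary pairs of MPDAGs. Second, deciding whether $d_{\mathcal L}\le k$ involves choosing a path and may be harder than recognizing neighbors. Third, our upper graphs are complete apart from isolated vertices, so our lower bounds say nothing about graphs of bounded degree.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

Let $\mathcal K(Q,\pi)\preceq\mathcal G\preceq\mathcal K(Q)$. By (1), every $\pi$-ordering is contained in some $\mathcal E\in[\mathcal G]$, and $\mathcal E\cup Q$ is acyclic for every $\mathcal E\in[\mathcal G]$. Hence
$$
\text{if }\mathcal D\subseteq\mathcal E\in[\mathcal G]\text{ and }\mathcal D\text{ forces }u\text{ before }v,\text{ then }v\to u\text{ is not in }\mathcal E.\tag{2}
$$

**Step 1: each edge of $\mathcal G$ appears as it does in $\mathcal K(Q)$.** Let $u,v$ be adjacent in $\mathcal G$. If $u<v$, then $\mathcal G\preceq\mathcal K(Q)$ gives $u\to v$. If they are incomparable, Condition 2 and (2) show that both directions occur in $[\mathcal G]$. The edge is then undirected.

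**Step 2: no edge joins different buckets of $\mathcal G$.** By (B1), every bucket of $\mathcal G$ is a union of blocks. By (F2) and Step 1, an edge between buckets would put its tail below an entire block. This contradicts (B2).

It follows from (F3) that no DAG in $[\mathcal G]$ has a v-structure.

**Step 3: every bucket is complete.** Suppose that the skeleton $H$ of a bucket $\mathrm U$ is not complete. Call a vertex *simplicial* if its neighbors in $H$ are pairwise adjacent. Group the simplicial vertices into classes $\mathrm A_1,\dots,\mathrm A_k$ according to their closed neighborhoods (a vertex together with its neighbors).

Adjacent simplicial vertices have the same closed neighborhood, so no edge joins different classes. Let $\mathrm S_i$ be the set of vertices outside $\mathrm A_i$ that are adjacent to it. No vertex of $\mathrm S_i$ is simplicial. Each $\mathrm A_i$ is a clique, so $\mathrm A_i\ne\mathrm U$.

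*Claim.* For each $i$, there are $a_i\in\mathrm A_i$ and $s_i\in\mathrm S_i$ such that either $a_i<s_i$, or $a_i,s_i$ are incomparable and lie in the same block.

Suppose this fails for some $i$. Then no incomparable pair within a block has exactly one vertex in $\mathrm A_i$. By (B1), $\mathrm A_i$ is a union of blocks. Since $\mathrm U$ is a bucket, $\mathcal G$ has an undirected edge $a-s$ with $a\in\mathrm A_i$ and $s\in\mathrm S_i$. Choose a $\pi$-ordering $\mathcal D$ that forces $a$ before $s$, and choose $\mathcal E\in[\mathcal G]$ containing $\mathcal D$.

Form $\mathcal E'$ from $\mathcal E$ by directing every edge between $\mathrm S_i$ and $\mathrm A_i$ toward $\mathrm A_i$. We check four properties.

- No edge leaves $\mathrm A_i$ in $\mathcal E'$, so $\mathcal E'$ is acyclic.
- Only simplicial vertices gain parents, so $\mathcal E'$ has no v-structure.
- No directed edge of $\mathcal G$ is reversed, because no vertex of $\mathrm A_i$ is below a vertex of $\mathrm S_i$.
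- No edge of $\mathcal D$ is reversed, because $\mathrm A_i$ is a union of blocks.

By (F1), $\mathcal D\subseteq\mathcal E'\in[\mathcal G]$. But $\mathcal E'$ contains $s\to a$, contradicting (2). This proves the claim.

Each block is a clique, so it meets at most one class. We can therefore choose a single $\pi$-ordering that contains $a_i\to s_i$ whenever these two vertices share a block. Any $\mathcal E\in[\mathcal G]$ containing this ordering has $a_i\to s_i$ for every $i$.

Let $\mathrm W$ consist of $a_1,\dots,a_k$ and all non-simplicial vertices of $H$. Let $w$ be a sink of the subgraph of $\mathcal E$ induced by $\mathrm W$. Since every $s_i$ lies in $\mathrm W$, the vertex $w$ is none of the $a_i$. It is therefore non-simplicial and has two non-adjacent neighbors. Replacing a simplicial neighbor by the representative $a_i$ of its class, we may take both neighbors in $\mathrm W$. They form a v-structure at $w$, a contradiction.

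Steps 1–3 show that $\mathcal G=\mathcal K(Q,\sigma)$, where $\sigma$ is its partition into buckets.

**Step 4: every part $\mathrm U$ of $\sigma$ is closed.** Suppose that $\mathcal D\cup Q$ contains an excursion from $u$ to $v$, but $u\not<v$. Take a $\sigma$-ordering containing $\mathcal D$. Replace its order on $\mathrm U$ by a linear extension with $v$ before $u$, and call the result $\mathcal E\in[\mathcal G]$. The excursion uses no edge inside $\mathrm U$, so it survives in $\mathcal E\cup Q$. Together with $v\to u$ it forms a directed cycle, a contradiction.

**Step 5: the converse.** Let $\sigma$ be a partition into closed sets. Suppose that $\mathcal E\cup Q$ has a directed cycle for some $\sigma$-ordering $\mathcal E$, and take a shortest one. Since $\mathcal E$ extends $Q$ on each part, the cycle has length at least three and does not lie within one part.

Two vertices of the cycle in the same part are joined by an edge of $\mathcal E$. They must be consecutive on the cycle, since that edge would otherwise give a shorter cycle. Thus the cycle has at most two vertices, and at most one edge, in each part.

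Every edge $u\to v$ of the cycle that is not in $Q$ joins incomparable vertices of some part $\mathrm U$. By Condition 2, some $\pi$-ordering $\mathcal D^{\mathrm U}$ forces $u$ before $v$. Since $\mathrm U$ is closed, each excursion of the forcing path can be replaced by an edge of $Q$. We may thus take the path inside $\mathrm U$.

Each part is used at most once, so one $\pi$-ordering $\mathcal D$ agrees with every chosen $\mathcal D^{\mathrm U}$ on its part $\mathrm U$. Then $\mathcal D\cup Q$ has a closed directed walk, contradicting Condition 1. Hence $\mathcal K(Q,\sigma)\preceq\mathcal K(Q)$.

Finally, suppose that $\mathcal K(Q,\rho)\preceq\mathcal K(Q)$ and that $\rho$ refines $\rho'$. Every $\rho$-ordering lies in a linear extension of $Q$, which restricts to a $\rho'$-ordering containing it. Hence $\mathcal K(Q,\rho)\preceq\mathcal K(Q,\rho')$. Taking $(\rho,\rho')=(\pi,\sigma)$ places $\mathcal K(Q,\sigma)$ in the interval. Taking $(\rho,\rho')=(\sigma,\sigma')$ shows that refinement implies model inclusion. The reverse implication follows by comparing skeletons. ∎

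### A.2. Proof of Corollary 1

Condition 1 is necessary for comparability. Suppose it holds but Condition 2 fails for $(u,v)$. Let $Q'$ be the transitive closure of $Q\cup\{v\to u\}$. Then $\mathcal D\cup Q'$ is acyclic for every $\pi$-ordering $\mathcal D$, so
$$
\mathcal K(Q,\pi)\prec\mathcal K(Q')\prec\mathcal K(Q).
$$
The first inequality is strict because there are at least two blocks. Thus both conditions are necessary.

When they hold, Theorem 1 applies. Every block is closed, since $\mathcal K(Q,\pi)$ belongs to the interval. Any closed set therefore extends, by the remaining blocks, to a partition into closed sets. The interval has two elements exactly when the only closed sets are the blocks and $\mathrm V$. ∎

### A.3. Proof of Proposition 1

Call a node $p$ *active* in a $\pi$-ordering $\mathcal D$ if $p^+$ precedes $p^-$. Two active nodes $p,q$ of the same color would give the cycle
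$$
p^+\to p^-\to q^+\to q^-\to p^+
$$
in $\mathcal D$. So active nodes have distinct colors. Conversely, any set of nodes with distinct colors can be made active simultaneously. If $p$ is active, then $p^+$ is the first upper vertex of its block and $p^-$ is the last lower vertex.

The edges of $\mathcal D\cup Q$ between blocks are the edges $p^-\to q^+$ for arcs $p\to q$. A directed walk within one block can lead from $p^+$ to $q^-$ only if $p=q$ and $p$ is active. Consequently, every directed walk from $p^+$ to $q^-$ in $\mathcal D\cup Q$ projects to a walk from $p$ to $q$ through active nodes of $\Gamma$. This walk contains a rainbow path from $p$ to $q$, possibly a single node.

In the other direction, activating a rainbow path from $p$ to $q$ gives a path
$$
p^+\to p^-\to\cdots\to q^+\to q^-.
$$

**Part 1.** A directed cycle of $\mathcal D\cup Q$ cannot stay in one block. It therefore projects to a closed walk through active nodes, which contains a rainbow cycle. Conversely, activating a rainbow cycle violates Condition 1.

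**Part 2.** By Corollary 1, Condition 2 holds. If $p,q$ have different colors and $q\to p$ is not an arc, then $p^+,q^-$ are incomparable. A path forcing $p^+$ before $q^-$ yields a rainbow path from $p$ to $q$.

**Part 3.** Condition 1 holds by part 1. Condition 2 is immediate for pairs in one block, so let $c(p)\ne c(q)$.

- If $p^+,q^-$ are incomparable, saturation gives a rainbow path from $p$ to $q$. Activating it forces $p^+$ before $q^-$.
- Since $\Gamma$ is linked, it has a rainbow path from $p$ to a node of color $c(q)$. Activating it forces both $p^+$ and $p^-$ before $q^+$.
- There is also a rainbow path from a node of color $c(p)$ to $q$. Activating it forces $p^-$ before $q^-$.

Thus Theorem 1 applies. It remains to show that a set $\mathrm A$ of colors is convex exactly when the union of its blocks is closed.

An excursion from this union has the form $p^-\to r^+\to\cdots\to s^-\to q^+$. Its interior yields a rainbow path from $r$ to $s$ colored outside $\mathrm A$. We cannot have $p=q$, since $\Gamma$ is rainbow-free. If $p\ne q$ have the same color, then $p^-<q^+$ by definition. If their colors differ, we obtain a path as in the definition of convexity, and $p^-<q^+$ holds exactly when $p\to q$ is an arc. Conversely, every path in the definition of convexity yields an excursion from $p^-$ to $q^+$. ∎

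### A.4. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* No arc leads to an earlier summand. So every cycle, and every path with both endpoints in one summand, stays in that summand. Differently colored nodes in different summands are joined by a forward arc. These observations give the three equivalences.

For the last statement, a node outside the last summand has an arc to a node of each other color in that summand. A node inside it has the required outgoing paths because that summand is linked. Incoming paths are obtained in the same way from the first summand. ∎

*Proof of Lemma 2.* Every cycle contains both $r$ and $r'$, so none is rainbow. The only non-adjacent pairs of different colors are $x_i,y_j$ with $i\ne j$. They are joined by the rainbow paths $x_i\to r'\to y_j$ and $y_j\to r\to x_i$. This proves saturation. When $\mathrm X=\mathrm Y$, these paths and the arcs at $r,r'$ also show that the square is linked.

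Suppose a rainbow path from $p$ to $q$ violates the convexity of $\mathrm A$. The arc $p\to q$ is absent by assumption, and $q\to p$ is absent because there is no rainbow cycle. Hence $\{p,q\}=\{x_i,y_j\}$ for distinct $i,j\in\mathrm A$. The path passes through $r$ or $r'$, so $z\notin\mathrm A$. Conversely, for such $i,j$ and $z\notin\mathrm A$, the path $x_i\to r'\to y_j$ violates convexity. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 2

The case $|L|=1$ is trivial. Otherwise, use the elements of $L$ as colors, and let $0$ be the least element. Put $Z_0:=Z(0;L\setminus\{0\},L\setminus\{0\})$ and
$$
\Gamma:=Z_0\oplus\Bigg(\bigoplus_{\substack{x,y,z\text{ distinct}\\ z\le x\vee y}}Z(z;\{x\},\{y\})\Bigg)\oplus Z_0,
$$
with the middle summands in any order. By Lemmas 1 and 2, $\Gamma$ is rainbow-free, saturated and linked. A set $\mathrm A$ is convex exactly when, for all distinct $x,y\in\mathrm A$, it contains every $z\le x\vee y$. The requirement imposed by $Z_0$ is the special case $z=0$.

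Every set $\mathrm I_w:=\{z:z\le w\}$ is therefore convex. Conversely, a convex set with at least two elements is closed under joins, so it has a greatest element $w$. Applying the requirement to $w$ and another of its elements shows that it equals $\mathrm I_w$.

All the sets $\mathrm I_w$ contain $0$. A partition into convex sets thus consists of one set $\mathrm I_w$, namely the part containing $0$, together with singletons. Refinement of these partitions corresponds to the order of $L$, and Proposition 1 gives the required interval.

Writing $\ell=|L|$, the digraph has at most $4\ell+4\ell(\ell-1)(\ell-2)\le4\ell^3$ nodes. The MPDAGs have twice as many vertices, and we add isolated vertices to reach $n$. ∎

### B.2. Proof of Theorem 3

Let $m=\lfloor n/4\rfloor\ge6$. Take two colors with $m$ nodes each. Orient the complete bipartite graph between them so that no node is a source or a sink. The resulting digraph $\Gamma$ is saturated and linked. It is rainbow-free because a rainbow cycle would have length two. By Proposition 1, $\mathcal G_s(\Gamma)\lessdot\mathcal G_t(\Gamma)$.

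The lower graph does not depend on the orientation, while different orientations give different upper graphs. A uniformly random orientation has a source or a sink with probability at most $4m2^{-m}<1/2$. There are thus at least $2^{m^2-1}$ covers. Adding isolated vertices completes the proof. ∎

### B.3. Proof of Theorem 4

For $k\ge3$, let $\Gamma$ have nodes $(a,i)$ with color $a\in\{1,\dots,k\}$ and position $i\in\mathbb Z_{k+1}$. Its arcs are
$$
(a,i)\to(b,i+1)\quad(a\ne b),\qquad (a,i)\to(b,i)\quad(a<b).
$$
Every cycle visits all $k+1$ positions, so none is rainbow. The arcs of the first kind show that $\Gamma$ is linked.

To check saturation, let $p=(a,i)$ and $q=(b,i+j)$ with $a\ne b$ and $0\le j\le k$. If $j=0$ or $j=k$, the nodes are adjacent. Otherwise $j+1\le k$, so there is a rainbow path from $p$ to $q$ that advances one position at each step.

For distinct colors $a,b,z$, the path $(a,0)\to(z,1)\to(b,2)$ has non-adjacent endpoints. A convex set with two colors therefore contains every color. By Proposition 1, $\mathcal G_s(\Gamma)\lessdot\mathcal G_t(\Gamma)$.

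These graphs have $2k(k+1)$ vertices. The lower one consists of $k$ cliques of size $2(k+1)$, so it has $O(k^3)$ edges. The upper one is complete. It has $O(k^3)$ directed edges, because each lower vertex has at most $3k$ children and upper vertices have none. Choose the largest $k$ with $2k(k+1)\le n$, and add $O(\sqrt n)$ isolated vertices. This proves the first assertion.

The pseudo-ranks of these neighbors differ by $n^2-O(n^{3/2})$, which gives the lower bound on the ratio. For the upper bound, every MPDAG is joined to the empty graph by a path of unit pseudo-rank steps whose length is its pseudo-rank (Taeb, Guo and Henckel, 2025, §4.5). Hence $d_{\mathcal L,\mathrm{pseudo}}\le2n(n-1)$, while $d_{\mathcal L}\ge1$ for distinct graphs. ∎

## Appendix C. Proofs for Section 5

### C.1. Proof of Lemma 3

We may assume that $\varphi$ has $m\ge1$ clauses, each nonempty and without complementary literals.

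**Step 1: a digraph $M$ encoding the formula.** Create junction nodes $w_0,\dots,w_m$, each with its own color, and put $w_{m+1}=w_0$. Introduce further colors $\gamma$ and $\alpha_j,\beta_j$ for $0\le j\le m$. Also introduce one *conflict color* for each pair of complementary literal occurrences.

For each occurrence $\ell$ in clause $j$, add a path from $w_j$ to $w_{j+1}$ with new interior nodes. These nodes carry the conflict colors of the pairs containing $\ell$, once each, followed by $\alpha_j,\beta_j$. From $w_0$ to $w_1$, add two paths whose new interior nodes have the colors
$$
(\alpha_0,\beta_0)\qquad\text{and}\qquad(\alpha_0,\beta_0,\gamma,\alpha_0,\beta_0).
$$
Let $e$ be the last arc $t\to w_1$ of the shorter path.

A cycle of $M$ selects one path between each pair of consecutive junctions. It is rainbow exactly when it uses $e$ and selects no two complementary occurrences. Thus every rainbow cycle uses $e$, and one exists if and only if $\varphi$ is satisfiable.

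Write $\mathrm I(p)$ for the set of in-neighbors of $p$ in $M$. The construction has two further properties.

- **(P1)** The nodes of $\mathrm I(p)$ share a color $c_1(p)$, and all their in-neighbors share a color $c_2(p)$. The colors $c(p),c_1(p),c_2(p)$ are distinct.
- **(P2)** Every node is entered by an arc other than $e$.

For (P1), only junctions have several in-neighbors, every path into $w_{j+1}$ ends with the colors $\alpha_j,\beta_j$, and any three consecutive nodes have distinct colors. The longer path into $w_1$ ensures (P2).

**Step 2: the digraph $\Gamma_\varphi$.** Let $\omega$ be a new color. For every node $p$ of $M$, add nodes $r_p^1,r_p^2,g_p$ with respective colors $c_1(p),c_2(p),\omega$. Put
$$
\mathrm T_p:=\{p,r_p^1,r_p^2\}\cup\mathrm I(p).
$$
Keep the arcs of $M$ and add the following arcs for each $p$:

- $p\to r_p^1$;
- $u\to r_p^2$ for every $u\in\mathrm T_p\setminus\{r_p^2\}$;
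- $r_p^1\to g_p$ and $r_p^2\to g_p$;
- $g_p\to v$ for every node $v\notin\mathrm T_p$, old or new, whose color is not $\omega$.

By (P1), all arcs join different colors.

**Step 3: every rainbow cycle lies in $M$.** A cycle through $r_p^1$ or $r_p^2$ also passes through $g_p$. So suppose that a rainbow cycle contains $g_p$. It contains no other node of color $\omega$, and $g_p$ has no arc into $\mathrm T_p$. Follow the cycle backward from $g_p$.

If the first node is $r_p^1$, the next is $p$ and the one after lies in $\mathrm I(p)$. This repeats the color $c_1(p)$. If the first node is $r_p^2$, we reach $\mathrm I(p)$ directly, through $p$, or through $r_p^1$ and $p$. The next node is then a node of $M$ with color $c_2(p)$, which repeats the color of $r_p^2$. Both cases are contradictions.

**Step 4: saturation.** Let $u,v$ have different colors, and suppose that $v\to u$ is not an arc of $\Gamma_\varphi$. We give a rainbow path from $u$ to $v$ that avoids $e$.

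*Case $u=g_p$.* The assumption excludes $v=r_p^1,r_p^2$.

- If $v\notin\mathrm T_p$, use the arc $g_p\to v$.
- If $v\in\mathrm I(p)$, use $g_p\to z\to v$ with $z\in\mathrm I(v)$.
- If $v=p$, use $g_p\to z\to y\to p$ with $y\in\mathrm I(p)$ and $z\in\mathrm I(y)$.

Here $z$ is a node of $M$ with color $c_2(p)$, so $z\notin\mathrm T_p$. The paths are rainbow by (P1), and they can be chosen to avoid $e$ by (P2).

*Case $u=r_p^i$.*

- If $v=g_q$, the assumption forces $q=p$, and $u\to v$ is an arc.
- If $v\in\mathrm T_p$, then $u,v$ are adjacent, since $r_p^i$ is adjacent to every differently colored node of $\mathrm T_p$. So $u\to v$ is an arc.
- Otherwise, use $u\to g_p\to v$.

*Case $u=p$, a node of $M$.*

- If $v=g_q$, the assumption forces $p\in\mathrm T_q$. Use $p\to r_q^2\to g_q$.
- If $v\in\mathrm T_p$, the assumption excludes $v\in\mathrm I(p)$. So $v$ is $r_p^1$ or $r_p^2$, and $p\to v$ is an arc.
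- Otherwise, choose $i\in\{1,2\}$ with $c_i(p)\ne c(v)$, and use $p\to r_p^i\to g_p\to v$.

**Step 5: conclusion.** Steps 1, 3 and 4 prove part 1, and show that $\Gamma_\varphi-e$ is rainbow-free. By Step 4, the only saturation requirement that $\Gamma_\varphi-e$ can fail is the existence of a rainbow path from $w_1$ to $t$. Such a path exists exactly when $\Gamma_\varphi$ has a rainbow cycle through $e$, that is, when $\varphi$ is satisfiable. ∎

### C.2. Proof of Proposition 2

By Lemma 3 and Proposition 1, $\mathcal G_s(\Gamma_\varphi)\preceq\mathcal G_t(\Gamma_\varphi)$ if and only if $\varphi$ is unsatisfiable. This proves hardness.

A certificate of $\mathcal G_s\not\preceq\mathcal G_t$ is a DAG $\mathcal D\in[\mathcal G_s]$ contained in no member of $[\mathcal G_t]$. Membership in $[\mathcal G_s]$ is checked using (F1). Next, try to impose the edges of $\mathcal D$ on $\mathcal G_t$. Some member of $[\mathcal G_t]$ contains $\mathcal D$ exactly when no edge is missing or oppositely directed, no new v-structure appears, and the resulting graph extends to a DAG without new v-structures. The last condition can be tested in polynomial time (Dor and Tarsi, 1992). ∎

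### C.3. Proofs of Theorem 5 and Corollary 2

**Hardness.** Given formulas $\varphi$ and $\psi$, let $\mathrm C$ be the set of colors used in $\Gamma_\varphi$ and $\Gamma_\psi$, and let $0$ be a new color. Put $Z_0:=Z(0;\mathrm C,\mathrm C)$ and
$$
\Gamma:=Z_0\oplus(\Gamma_\varphi-e)\oplus\Gamma_\psi\oplus\Bigg(\bigoplus_{\substack{x,z\in\mathrm C\\ x\ne z}}Z(z;\{0\},\{x\})\Bigg)\oplus Z_0 .
$$
This digraph can be built in polynomial time, and it is linked by Lemmas 1 and 2. A convex set with at least two colors contains $0$ because of $Z_0$. It then contains every color because of the other squares.

By Proposition 1, $\mathcal G_s(\Gamma)\lessdot\mathcal G_t(\Gamma)$ therefore holds if and only if $\Gamma$ is rainbow-free and saturated. By Lemmas 1–3, it is rainbow-free exactly when $\psi$ is unsatisfiable, and saturated exactly when $\varphi$ is satisfiable. This proves DP-hardness, already for block pairs. Fixing an unsatisfiable $\psi$ proves part 3.

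**Membership in $\Pi_2^p$.** Covering means that $\mathcal G_s\prec\mathcal G_t$ and that every other MPDAG $\mathcal G$ satisfies $\mathcal G_s\not\preceq\mathcal G$ or $\mathcal G\not\preceq\mathcal G_t$. MPDAGs can be recognized in polynomial time (Wienöbst, Bannach and Liśkiewicz, 2021). By Proposition 2, the statement is therefore in $\Pi_2^p$.

**Membership in DP for block pairs.** Inputs of this form can be recognized in polynomial time, and we apply Corollary 1. Condition 1 is in coNP. Condition 2 is in NP, with one $\pi$-ordering as a certificate for each ordered incomparable pair. It remains to certify that every closed set containing two blocks equals $\mathrm V$.

Call a directed path $v_0,\dots,v_l$ in some $\mathcal D\cup Q$ *reduced* if $v_i\not<v_j$ whenever $j\ge i+2$. A union of blocks $\mathrm U$ is closed if and only if it contains every reduced path with endpoints in $\mathrm U$. Indeed, a reduced path that leaves $\mathrm U$ contains an excursion violating closedness. Conversely, a violating excursion can be shortened along edges of $Q$ until it is reduced, and its interior stays nonempty.

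The smallest closed set containing two given blocks is thus obtained by repeatedly adding a block that meets a reduced path with endpoints in the current set. For each pair of blocks, fewer than $|\pi|$ such paths, with their $\pi$-orderings, certify that this process reaches $\mathrm V$. Hence the last requirement of Corollary 1 is in NP, and part 2 follows.

**Distance one.** For a block pair, $\mathcal K(Q)$ has more edges than $\mathcal K(Q,\pi)$, so distance one is equivalent to $\mathcal K(Q,\pi)\lessdot\mathcal K(Q)$. For general inputs it is the disjunction of two covering statements, and $\Pi_2^p$ is closed under union. This completes the proof of Theorem 5.

Finally, covering is both NP-hard and coNP-hard. If it or its complement belonged to NP, then NP would equal coNP. This proves Corollary 2. ∎
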